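# How Much Correlation Does Single-Round Private Mean Estimation Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Correlated privacy mechanisms let $n$ users release the mean of their $d$-dimensional vectors to an untrusted server in a single round. Their mean squared error (MSE) ranges from the local rate $\mathcal E_L=d/(n\epsilon^2)$ to the central rate $\mathcal E_C=d/(n^2\epsilon^2)$. We determine, up to logarithmic factors, what this improvement costs. We consider information-theoretic $(\epsilon,\delta)$-differential privacy with $\epsilon\le1$, $\delta\le\epsilon^2/d$, and $n,d$ above a universal constant $C_0$.

For arbitrary keys, encoders and decoders, we prove that the MSE is $\Omega(\min\{1,\mathcal E_L,\mathcal E_C(1+d/\beta)\})$, where $\beta$ bounds the mutual information between one user's key and the other keys. The equicorrelated Gaussian mechanism attains this within a factor $O(\log(1/\delta))$. The same converse holds with the message length in place of $\beta$, however long the keys are. A protocol with a trusted offline setup then shows that the optimal MSE with $\ell$-bit keys or messages, $\log_2(8n)\le\ell\le d/C_0$, is $\min\{1,(d/\ell)(1/n+\mathcal E_C)\}$ up to logarithmic factors.

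This cost is specific to a single round. For constant $\epsilon$, inverse-polynomial $\delta$ and $d=n^\kappa$ with $1<\kappa<2$, nearly central accuracy takes $\tilde\Theta(d)$ bits per user in one round and $\tilde\Theta(n)$ bits in two. For histograms, the same argument gives an exponential communication gap between single-round correlated mechanisms and shuffling.

## I. Introduction

In differentially private distributed mean estimation (DP-DME), a server estimates the average of $n$ vectors in the unit ball of $\mathbb R^d$, one held by each user. Up to a factor $\log(1/\delta)$, the attainable MSE depends on the trust model as follows.

1. *Central DP.* A trusted curator adds noise once, and the MSE is of order $\mathcal E_C=d/(n^2\epsilon^2)$.
2. *Local DP (LDP).* Users randomize independently, and the MSE is of order $\mathcal E_L=d/(n\epsilon^2)$.
3. *Correlated privacy mechanisms.* Users obtain correlated randomness offline, and each then sends one message to an untrusted server.

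The third model was formulated by Vithana, Cadambe, Calmon and Jeong [1]. Their protocol, CorDP-DME, moves from $\mathcal E_L$ to $\mathcal E_C$ by making the users' Gaussian noise increasingly anticorrelated. Each user holds $d$ correlated real numbers and sends $d$ real numbers. Their converse concerns Gaussian noise. They leave open quantized and non-Gaussian mechanisms, and the trade-off between communication and utility.

There is reason to hope for much cheaper mechanisms. With a trusted curator or shuffler, $\tilde O(n\epsilon^2)$ bits per user suffice for central accuracy, which can be far less than $d$ [2]. Each user reports a few random coordinates, and the secrecy of that choice amplifies privacy. Secure aggregation (SA) cannot match this [3], but the proof relies on the server seeing only one short modular sum. A general correlated mechanism gives the server $n$ messages, and might hide the sampling pattern in its keys. This leads to our question:

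> *How much correlation, and how much communication, must a single-round mechanism use to reach a given accuracy?*

We show that an MSE of $K\mathcal E_C$, if it is below the local and trivial rates by a large enough constant factor, requires $\Omega(d/K)$ bits of each per user. The reason is that every message must be pivotal. Privacy forces each message to improve the server's best estimate by about $\mathcal E_C$, even when all other messages are known. In dimension $d$, such an improvement carries a large amount of information.

### A. Our Contributions

The following results hold under the parameter assumptions (1) of Section II.

- We prove a converse for all single-round schemes, including nonlinear and biased ones (Theorem 1). It shows that the Gaussian family of [1] trades correlation for accuracy optimally, within a factor $O(\log(1/\delta))$, all the way from local to central DP (Proposition 1).
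- We characterize the single-round MSE with $\ell$-bit keys or messages up to logarithmic factors, for $\log_2(8n)\le\ell\le d/C_0$ (Theorem 2). Compression multiplies the privacy error by $d/\ell$.
- We give a two-round protocol with pairwise keys that tolerates $\Omega(n/\log d)$ colluders. For constant $\epsilon$, it is optimal up to logarithmic factors among protocols with any number of rounds (Proposition 2 and Theorem 3).
- For histograms with polylogarithmic error, single-round schemes need $\tilde\Omega(\min\{n,d\})$ bits per user (Theorem 4). For constant $\epsilon$, polylogarithmically many bits suffice with a shuffler [4].

| Model | Optimal MSE with $\ell$ bits per user | Reference |
|---|---|---|
| LDP | $\mathcal E_L$ | [5] |
| Trusted curator or shuffler | $\frac{d}{n\ell}+\mathcal E_C$ | [2] |
| Correlated keys, one round | $\frac{d}{n\ell}+\frac d\ell\,\mathcal E_C$ | Theorem 2 |
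| Correlated keys, two or more rounds, constant $\epsilon$ | $\frac{d}{n\ell}+\mathcal E_C$ | Proposition 2, Theorem 3 |

*Table I. Errors are truncated at 1. Logarithmic factors in the error and in $\ell$ are omitted, and $\ell\le d/C_0$.*

### B. Related Work

*1) Correlated noise in DP-DME.* Correlated Gaussian noise is used in [6], [7] and optimized for dropouts and collusion in [1]. Restricted correlation patterns are studied in [8]. Pathegama et al. [9] show that correlated local noise can reach the optimal central cost. We ask how much correlation is necessary, with no restriction on the mechanism.

*2) Communication in DP-DME.* The trade-off is known for LDP [5], and for curators and shufflers [2], [10]. The closest earlier converse is that of Chen, Choquette-Choo, Kairouz and Suresh [3], who show that central accuracy under SA takes $\tilde\Theta(\min\{d,n^2\epsilon^2\})$ bits per user. Histograms under SA are treated in [11]. At central accuracy, Theorem 1 extends the bound of [3] from SA to every single-round scheme. Counting the bits seen by the server, as in [3], would lose a factor $n$ here.

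*3) Secure computation.* Key and message rates for exact finite-field sums are studied in [12] under perfect secrecy, and in [13] under bounded leakage. Our communication pattern is that of private simultaneous messages [14]. Our converse assumes neither an exact output nor secrecy beyond DP.

*4) Techniques.* We use the integration by parts behind the van Trees inequality and fingerprinting arguments [15], [16]. We also use known comparisons of Fisher information with mutual information [17], [18], and the I-MMSE identity [19]. The new step combines them in a leave-one-out bound on a single message. Our protocols are assembled from known parts: Kashin representations with coordinate sampling [20], [5], [2], additive masks [21], and polynomial sharing of an index [22], [23].

## II. Problem Formulation

User $j\in\{1,\dots,n\}$ holds $\mathbf x_j$ in the unit ball $\mathbb B^d$. Information is measured in nats. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and a tilde hides powers of $\log(nd/\delta)$. Throughout, $C_0$ is a sufficiently large universal constant, and

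$$0<\epsilon\le1,\qquad 0<\delta\le\epsilon^2/d,\qquad n,d\ge C_0. \tag{1}$$

We write $\Lambda=\ln(2/\delta)$. All random variables take values in standard Borel spaces.

**Definition 1 (Scheme).** An offline phase draws a public variable $R$ and keys $K_1,\dots,K_n$ from an arbitrary joint distribution, independently of the inputs. In a *single-round* scheme, user $j$ computes a message $M_j$ from $(\mathbf x_j,K_j,R)$ and independent private coins. The server sees $T=(R,M_1,\dots,M_n)$ and outputs $\hat{\mathbf S}(T)$.

In a multi-round scheme, messages may also depend on all earlier messages, and $T$ contains $R$ and every message. Any coins of the server are part of $R$.

**Definition 2 (Privacy).** A scheme is $(\epsilon,\delta)$-DP if
$$\mathbb P_{\mathbf x}(T\in A)\le e^\epsilon\,\mathbb P_{\mathbf x'}(T\in A)+\delta$$
for all events $A$ and all datasets $\mathbf x,\mathbf x'$ that differ in one user. It *tolerates $c$ colluders* if this remains true when $T$ is augmented with the inputs, keys and coins of any fixed set of at most $c$ other users.

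**Definition 3 (MSE and costs).** The error of a scheme is
$$\mathrm{MSE}=\sup_{\mathbf x_1,\dots,\mathbf x_n}\mathbb E\Big\|\hat{\mathbf S}-\frac1n\sum_j\mathbf x_j\Big\|^2 .$$
The *correlation* of user $j$ is $\beta_j=I(K_j;K_{-j}\mid R)$, where $K_{-j}$ collects the other keys. Its *message length* $b_j$ is the fixed total number of bits it sends, and is $\infty$ for unrestricted messages.

A key of $\ell$ bits has $\beta_j\le\ell$. Public randomness and private coins are free. The mechanisms of [1] have the form $K_j=\mathbf Z_j$, $M_j=\mathbf x_j+\mathbf Z_j$, and the privacy definition used there implies Definition 2.

Our converses assume that everybody responds and nobody colludes. They therefore also apply to schemes that must tolerate dropouts or collusion.

## III. Why Every Message Is Pivotal: A Geometric Interpretation

This section is informal. As in [1], view random vectors as points of a Hilbert space with inner product $\mathbb E[A^\top B]$. Draw the inputs independently with an unknown random mean $\mu$. Let $z$ be the best estimate of $\mu$ from all messages, and $z_j$ the best estimate without $M_j$.

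An accurate estimate must respond to every input. Quantitatively, the inner product of $z$ with $\mathbf x_j-\mu$ is about $1/n$.

In a single round, the other messages do not depend on $\mathbf x_j$. So $z_j$ is orthogonal to $\mathbf x_j-\mu$, and the whole inner product comes from $z-z_j$.

Privacy keeps $z-z_j$ almost perpendicular to $\mathbf x_j-\mu$, with cosine $O(\epsilon/\sqrt d)$. Hence
$$\mathbb E\|z-z_j\|^2\gtrsim \frac{d}{n^2\epsilon^2}=\mathcal E_C .$$

By Pythagoras, the message $M_j$ removes a fraction of order $\mathcal E_C/\mathrm{MSE}$ of the error. Removing a fraction $f$ of the error of an isotropic $d$-dimensional Gaussian takes about $df/2$ nats. The message must be long enough to carry this information. It says almost nothing about $\mu$ on its own, so the information must also come from its correlation with the other messages.

The gap in this argument is that the server's uncertainty need not be Gaussian or isotropic. A single bit can remove a large error if it decides between two distant candidates. We close the gap by giving the server an additional Gaussian observation of $\mu$. The message remains pivotal over a whole interval of signal-to-noise ratios, and the I-MMSE identity converts this into mutual information for any posterior.

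## IV. Converse and Protocols

### A. Main Results

All schemes in this section are $(\epsilon,\delta)$-DP, and (1) is assumed.

**Theorem 1 (Single-round converse).** *For a single-round scheme, let $\lambda=\frac1n\sum_j\min\{\beta_j,b_j\}$. Then*
$$\mathrm{MSE}\gtrsim\min\Big\{1,\ \mathcal E_L,\ \mathcal E_C\Big(1+\frac d\lambda\Big)\Big\}.$$

The proof is in Appendix B. The covariance structure of CorDP-DME attains this bound.

**Proposition 1 (Gaussian achievability).** *For every $\beta\ge0$, there are equicorrelated Gaussian keys $\mathbf Z_j$ with $\beta_j\le\beta$ such that the scheme $M_j=\mathbf x_j+\mathbf Z_j$ tolerates any number of colluders and has*
$$\mathrm{MSE}\lesssim\Lambda\min\Big\{1,\ \mathcal E_L,\ \mathcal E_C\Big(1+\frac d\beta\Big)\Big\}.$$

The factor $\Lambda$ disappears under $\epsilon^2$-zero-concentrated DP [24]. Both statements then hold and match up to a universal constant (Appendix C).

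Finite lengths impose a second constraint, which applies to any number of rounds. For message lengths it is of a familiar kind [5], [17].

**Proposition 2 (Any number of rounds).** *Let $1\le\ell\le d/C_0$. If every key has at most $\ell$ bits, or every user sends at most $\ell$ bits, then*
$$\mathrm{MSE}\gtrsim\min\Big\{1,\ \frac d{n\ell}+\mathcal E_C\Big\}.$$

Both propositions are proved in Appendix C.

**Theorem 2 (Optimal single-round error).** *Let $\log_2(8n)\le\ell\le d/C_0$. Every single-round scheme with $\ell$-bit keys, and every single-round scheme with $\ell$-bit messages, has*
$$\mathrm{MSE}\gtrsim\min\Big\{1,\ \frac d\ell\Big(\frac1n+\mathcal E_C\Big)\Big\}.$$
*Conversely, there is a single-round scheme with a trusted offline phase, keys and messages of at most $\ell$ bits, and*
$$\mathrm{MSE}\lesssim\min\Big\{1,\ \frac{d\log n}\ell\Big(\frac1n+\Lambda\mathcal E_C\Big)\Big\}.$$
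*It tolerates any number of colluders.*

**Theorem 3 (Two rounds).** *Let $n\ge C_0\log^2(nd/\delta)$, and let $\ell$ be an integer with $d/n\le\ell\le d$. There is a two-round scheme that uses only public randomness and independent pairwise keys, and tolerates $n/(12\log_2(4d))$ colluders. Each user holds and sends $\tilde O(\ell)$ bits, and*
$$\mathrm{MSE}=\tilde O\Big(\frac d{n\ell}+\mathcal E_C\Big(1+\frac d{\ell^2}\Big)\Big).$$

These theorems are proved in Appendices D and E. Note that $\mathcal E_C\,d/\ell^2=\epsilon^{-2}(d/(n\ell))^2$. So Theorem 3 matches Proposition 2, up to logarithmic factors, whenever $\epsilon$ is constant or $\ell\ge\sqrt d$.

**Corollary 1 (One round versus two).** *Fix $\epsilon\in(0,1]$ and $\kappa\in(1,2)$. Let $d=\lceil n^\kappa\rceil$ and $n^{-O(1)}\le\delta\le\epsilon^2/d$. The key length per user that is necessary and sufficient for MSE $\tilde O(\mathcal E_C)$ is $\tilde\Theta(d)$ in one round, and $\tilde\Theta(n)$ in two or more rounds. The same holds for the message length.*

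The lower bounds follow from Theorem 1 and Proposition 2. The upper bounds follow from Theorem 2 with $\ell=\lfloor d/C_0\rfloor$ and Theorem 3 with $\ell=n$.

The converse also applies when each input has a short description.

**Theorem 4 (Histograms).** *Suppose each user holds one of $d$ items. Suppose a single-round scheme estimates every count with mean squared error at most $\Delta^2$ on every dataset, where $1\le\Delta\le n/C_0$. Then*
$$\frac1n\sum_jb_j\gtrsim\frac{\min\{d,\ n/\Delta\}}{\epsilon^2\Delta^2}.$$

The proof is in Appendix F. For $d=n$ and polylogarithmic $\Delta$, users with $\log_2n$-bit inputs must send $\tilde\Omega(n)$ bits on average, whatever keys they share.

### B. Example

Take $\epsilon=1$, $d=n^{3/2}$ and $\delta=n^{-2}$, so that $\mathcal E_C=n^{-1/2}$. Allow $\tilde O(n)$ key bits per user. This is the size of one polylogarithmic seed for each other user.

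Every single-round scheme with such keys has MSE $\tilde\Omega(1)$, which is barely better than ignoring the data. Two rounds achieve $\tilde O(n^{-1/2})$ with the same order of key length. To match this in one round, both keys and messages must grow to $\tilde\Omega(n^{3/2})$ bits.

### C. The Protocols

Both protocols use Kashin's theorem [20]. It gives a linear map $F:\mathbb R^{2d}\to\mathbb R^d$ of operator norm $O(d^{-1/2})$ such that every $\mathbf x\in\mathbb B^d$ equals $F\mathbf a$ for some $\mathbf a\in[-1,1]^{2d}$.

User $j$ writes $\mathbf x_j=F\mathbf a_j$ and draws independent signs $S_{jl}\in\{\pm1\}$ with means $a_{jl}$. It *selects* each coordinate with marginal probability $\nu$, independently of the signs and of the other users. Let $U_l$ be the sum of the signs selected in coordinate $l$.

The server obtains $U_l+\xi_l$ modulo some $Q\in[4n,8n]$, where $\xi_l$ is noise. It takes the representative $y_l\in(-Q/2,Q/2]$ and outputs the projection of $F\mathbf y/(n\nu)$ onto $\mathbb B^d$. We write $\mathrm{Lap}(\epsilon_0)$ for the law on $\mathbb Z$ with mass proportional to $e^{-\epsilon_0|z|/2}$.

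**Single-round protocol.** Let $Q$ be a power of two, and put $w=\lfloor\ell/\log_2Q\rfloor$ and $\epsilon_0=\epsilon/(4\sqrt{w\Lambda})$.

1. Each user $j$ is assigned a public, uniformly random set $A_j$ of $w$ coordinates. Thus $\nu=w/(2d)$.
2. The offline phase gives user $j$ independent uniform masks $Z_{jl}\in\mathbb Z_Q$ for $l\in A_j$. It draws independent $\xi_l\sim\mathrm{Lap}(\epsilon_0)$ and publishes $R_l=\sum_{j:\,l\in A_j}Z_{jl}-\xi_l \bmod Q$.
3. User $j$ sends $S_{jl}+Z_{jl}\bmod Q$ for $l\in A_j$. The server adds the reports for coordinate $l$ and subtracts $R_l$.

**Two-round protocol.** Let $Q$ be prime. Split the coordinates, with padding, into $B=\lceil2d/m\rceil$ blocks of size $m=2^r\in[\ell,2\ell)$. Put
$$w=\min\{B,\ell\},\qquad q=\frac{\ell}{wm},\qquad \epsilon_0=\min\Big\{1,\frac{\epsilon}{8q\sqrt{wm\Lambda}}\Big\},$$
$$\tau=\lceil\log_2(16n^2d/\delta)\rceil,\qquad k=(r+1)\tau+1 .$$

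1. Each user is assigned a public, uniformly random set of $w$ blocks. It privately selects each coordinate of these blocks independently with probability $q$. Thus $\nu=\ell/(Bm)$.
2. For each assigned block, the user fills $P=\lceil\tau\ell/w\rceil$ slots. A slot holds a sign $v$ and an index $i\in\{0,1\}^r$. Unused slots have $v=0$, and excess selections are discarded.
3. The slots of each block are publicly divided into as few batches of size at most $m$ as possible, with at least one batch per block. The users are placed in a public random cyclic order. Number all batches consecutively. The committee of batch $h$ consists of the $k$ consecutive users starting at position $h \bmod n$.
4. *Round one.* Each user shares $v,i_1,\dots,i_r$ for each of its slots among the batch's committee, using independent Shamir sharings of degree $\tau$ [22]. Shares are encrypted with pairwise one-time pads.
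5. For each $u\in\{0,1\}^r$, each committee member evaluates
$$\sum_{\text{slots in the batch}}v\prod_{e=1}^r\big(i_eu_e+(1-i_e)(1-u_e)\big) \tag{2}$$
on its shares. It multiplies the result by its Lagrange coefficient for interpolation at zero. Each member of a block's first committee then adds independent $\mathrm{Lap}(\epsilon_0)$ noise to every coordinate.
6. *Round two.* Any two seats in the same or consecutive committees of a block share a uniform mask in $\mathbb F_Q^m$, which one adds and the other subtracts. Every seat sends its masked vector, and the server adds the vectors of each block.

## V. Conclusions and Limitations

Under (1), the correlation and communication needed for single-round DP-DME are now determined up to logarithmic factors. Gaussian noise uses correlation nearly optimally. No choice of keys lets a single round reproduce the savings that a curator or shuffler obtains from secret sampling. For constant $\epsilon$, a second round does.

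The results concern information-theoretic privacy. The bound on message length allows unlimited keys, so it covers seed-based schemes once their expanded seeds are idealized as truly random. It does not cover schemes that use cryptography in other ways.

Our protocols assume honest-but-curious parties, a coalition fixed in advance, and no dropouts. The single-round constructions use a trusted offline phase. We have not optimized constants. The logarithmic gaps remain open, as do the case $\epsilon>1$ and the two-round rate when $\epsilon$ is small and $\ell<\sqrt d$.

## Appendix A: Privacy Limits Information

**Lemma 1.** *Let $X$ take finitely many values, each with probability at least $p_0$. Let $T$ be the output of a channel from $X$ that satisfies the $(\epsilon,\delta)$-DP inequality for every pair of inputs, with $\epsilon\le1$. Let $L_x$ be the density of the law of $T$ given $X=x$ with respect to the marginal law of $T$. Then*
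$$I(X;T)\le\epsilon^2+\delta\Big(1+\ln\frac1{p_0}\Big),\qquad \mathbb E(L_x(T)-1)^2\le3\epsilon^2+\frac{2\delta}{p_0}.$$

**Proof.** We have $L_x\le1/p_0$. Averaging the privacy inequalities over the second input gives
$$\mathbb E(L_x-e^\epsilon)_+\le\delta,\qquad \mathbb E(1-e^\epsilon L_x)_+\le\delta .$$
Let $\phi\ge0$ be convex and differentiable on $(0,\infty)$, with $\phi(1)=0$ and $\phi(0)=1$. For $0\le u\le1/p_0$,
$$\phi(u)\le\max\{\phi(e^\epsilon),\phi(e^{-\epsilon})\}+\phi'(1/p_0)(u-e^\epsilon)_++(1-e^\epsilon u)_+ .$$
This follows from the chord bound on $[0,e^{-\epsilon}]$, convexity on $[e^{-\epsilon},e^\epsilon]$, and monotonicity of $\phi'$ beyond $e^\epsilon$.

For $\phi(u)=u\ln u-u+1$, the maximum is at most $\epsilon^2$, and $I(X;T)$ is an average of the numbers $\mathbb E\phi(L_x)$. For $\phi(u)=(u-1)^2$, the maximum is at most $3\epsilon^2$. Taking expectations proves both claims. ∎

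For $\theta\in[-\frac12,\frac12]^d$, the *cube family* $P_\theta$ is the law of $X\in\{\pm1\}^d$ with independent coordinates of means $\theta_l$. Its score $s=\nabla_\theta\ln P_\theta(X)$ has coordinates $(X_l-\theta_l)/(1-\theta_l^2)$.

**Lemma 2.** *Fix $\theta$ and let $X\sim P_\theta$. For any jointly distributed $W$,*
$$\mathbb E\|\mathbb E[s\mid W]\|^2\le4I(X;W).$$
*If $T$ is as in Lemma 1 and $\delta\le\epsilon^2/d$, then $I(X;T)\le4\epsilon^2$.*

**Proof.** Pinsker's inequality gives $\mathbb E(\mathbb E[X_l\mid W]-\theta_l)^2\le2I(X_l;W)$. Independence gives $\sum_lI(X_l;W)\le I(X;W)$. Since $(1-\theta_l^2)^{-2}\le16/9$, the first claim follows. The second is Lemma 1 with $p_0=4^{-d}$. ∎

## Appendix B: Proof of Theorem 1

We first prove a bound for a general estimation problem. Let $P_\theta$, $\theta\in[-\frac12,\frac12]^p$, be positive probability mass functions on a finite set of inputs, smooth in $\theta$. Give $N$ *active* users independent inputs $X_j\sim P_\theta$, and fix the remaining inputs. Sums over $j$ below run over the active users.

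Write $s_j=\nabla_\theta\ln P_\theta(X_j)$. Suppose that for some estimator $\hat\theta$, all $\theta$ and all active $j$,

$$\mathbb E_\theta\|\hat\theta(T)-\theta\|^2\le pa,\qquad 0<a\le\tfrac1{320}, \tag{3}$$
$$\mathbb E_\theta\big\|\mathbb E_\theta[s_j\mid T]\big\|^2\le J. \tag{4}$$

**Lemma 3.** *Under (3) and (4):*

*(a) For any number of rounds, $a\ge p/(4N^2J)$.*

*(b) For a single round, $\frac1N\sum_jb_j\ge p^2/(64N^2Ja)$.*

*(c) For a single round, if also $a\le p/(32NJ)$, then $\frac1N\sum_j\min\{\beta_j,b_j\}\ge p^2/(128N^2Ja)$.*

**Proof.** Let $h=\pi\sqrt{8a}\le\frac12$. Give $\theta$ the prior with density
$$\varpi(\theta)\propto\prod_l\cos^2\Big(\frac{\pi\theta_l}{2h}\Big)\quad\text{on }[-h,h]^p .$$
Direct calculation gives
$$\mathbb E\|\nabla\ln\varpi\|^2=\frac{p\pi^2}{h^2}=\frac p{8a},\qquad -\nabla^2\ln\varpi\succeq\frac{\pi^2}{2h^2}\mathsf I=\frac{\mathsf I}{16a}. \tag{5}$$
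Let $G\sim\mathcal N(0,\mathsf I_p)$ be independent of everything else. For $0\le t\le t_0=1/(8a)$, set
$$Y_t=\sqrt t\,\theta+G,\qquad z=\mathbb E[\theta\mid T,Y_t].$$
By (3) and the optimality of the posterior mean, $\mathbb E\|z-\theta\|^2\le pa$.

*Step 1: the estimate correlates with the inputs.* The logarithmic gradient in $\theta$ of the joint density of $(\theta,X,Y_t)$ is $\nabla\ln\varpi+\sqrt t\,G+\sum_js_j$. The law of $T$ given $X$ does not depend on $\theta$, and $\varpi$ vanishes on the boundary of its support. Integration by parts therefore gives
$$\mathbb E\Big\langle z-\theta,\ \nabla\ln\varpi+\sqrt t\,G+\sum_js_j\Big\rangle=p .$$
Since $G$ is independent of $\theta$,
$$\mathbb E\|\nabla\ln\varpi+\sqrt t\,G\|^2=\frac p{8a}+tp\le \frac p{4a}.$$
By Cauchy–Schwarz,
$$\sum_j\mathbb E\langle z-\theta,s_j\rangle\ge\frac p2 . \tag{6}$$
This step uses only (3), and holds for any number of rounds.

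Given $\theta$, the variable $Y_t$ is independent of $(X,T)$. So $u_j=\mathbb E[s_j\mid\theta,T,Y_t]$ satisfies $\mathbb E\|u_j\|^2\le J$ by (4). Replacing $s_j$ by $u_j$ in (6) gives $p/2\le N\sqrt{paJ}$. This proves (a).

*Step 2: the messages are pivotal.* Now assume a single round. Let $T_{-j}$ be $T$ without $M_j$, and set
$$z_j=\mathbb E[\theta\mid T_{-j},Y_t],\qquad g_j(t)=\mathbb E\|z-z_j\|^2=\mathbb E\|z_j-\theta\|^2-\mathbb E\|z-\theta\|^2 .$$
Given $\theta$, the pair $(T_{-j},Y_t)$ is independent of $X_j$, and $s_j$ has mean zero. Hence $\mathbb E\langle z_j-\theta,s_j\rangle=0$, and
$$\mathbb E\langle z-\theta,s_j\rangle=\mathbb E\langle z-z_j,u_j\rangle\le\sqrt{g_j(t)J}.$$
Together with (6) and Cauchy–Schwarz, this gives
$$\frac1N\sum_jg_j(t)\ge\frac{p^2}{4N^2J}\qquad\text{for every }t\in[0,t_0]. \tag{7}$$

*Step 3: from estimation error to information.* Let $(\theta,W)$ be independent of $G$. The I-MMSE identity [19], applied conditionally on $W$, states that
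$$I(\theta;Y_{t_0}\mid W)=\frac12\int_0^{t_0}\mathbb E\|\theta-\mathbb E[\theta\mid W,Y_t]\|^2\,dt .$$
These quantities are finite because $\theta$ is bounded. Put $I_j=I(\theta;M_j\mid T_{-j})$. The chain rule gives
$$I_j+I(\theta;Y_{t_0}\mid T)=I(\theta;M_j,Y_{t_0}\mid T_{-j})\ge I(\theta;Y_{t_0}\mid T_{-j}).$$
Thus $I_j\ge\frac12\int_0^{t_0}g_j(t)\,dt$, and (7) yields
$$\frac1N\sum_jI_j\ge\frac{p^2}{64N^2Ja}. \tag{8}$$
Since $I_j\le b_j$, this proves (b).

*Step 4: the information comes from correlation.* By the chain rule,
$$I_j\le I(\theta,M_{-j};M_j\mid R)=I(\theta;M_j\mid R)+I(M_j;M_{-j}\mid\theta,R).$$
Given $(\theta,R)$, the inputs and private coins are independent across users and independent of the keys. So $M_j-K_j-K_{-j}-M_{-j}$ is a conditional Markov chain, and the last term is at most $\beta_j$.

For the first term, (5) and the Bakry–Émery criterion [25] give the logarithmic Sobolev inequality
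$$\mathbb E_\varpi\Big[f\ln\frac f{\mathbb E_\varpi f}\Big]\le8a\,\mathbb E_\varpi\frac{\|\nabla f\|^2}f$$
for positive smooth $f$. As in [18], apply it to the likelihood of $(R,M_j)$ as a function of $\theta$, and integrate over $(R,M_j)$. The score of this likelihood is $\mathbb E_\theta[s_j\mid R,M_j]$. Its second moment is at most $J$, by (4) and Jensen's inequality. Therefore
$$I(\theta;M_j\mid R)=I(\theta;R,M_j)\le8aJ .$$

We conclude that $I_j\le\min\{\beta_j,b_j\}+8aJ$. If $a\le p/(32NJ)$, then $8aJ$ is at most half the right side of (8). This proves (c). ∎

**Proof of Theorem 1.** Let $\alpha$ be the MSE. We may assume $\alpha\le1/1280$. Put
$$V=\max\{n^2\alpha,\,2560\},\qquad N=\min\{n,\lfloor V\rfloor\}.$$
Make active the $N$ users with the smallest values of $\min\{\beta_j,b_j\}$. Their average value is at most $\lambda$. Give them inputs $X_j/\sqrt d$ from the cube family, and give the other users $0$.

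For fixed $\theta$, the channel from $X_j$ to $T$ is $(\epsilon,\delta)$-DP, because the other inputs are independent of $X_j$. By Lemma 2, (4) holds with $p=d$ and $J=16\epsilon^2$.

The estimator $\hat\theta=\sqrt d\,(n/N)\hat{\mathbf S}$ has error at most $2dV/N^2+2d/N$. Since $N\le V$, this is at most $da$ with $a=4V/N^2$. There are two cases.

- If $N=n$, then $V\ge n>2560$. So $V=n^2\alpha$ and $a=4\alpha$.
- Otherwise $N=\lfloor V\rfloor\ge2560$, and $a\le8/N$.

In both cases $a\le1/320$, so (3) holds. Lemma 3(a) gives $V\ge d/(256\epsilon^2)$. This exceeds $2560$ because $d\ge C_0$. Hence $V=n^2\alpha$, and
$$\alpha\ge\mathcal E_C/256 . \tag{9}$$
So far the number of rounds was arbitrary.

We may further assume $\alpha\le\mathcal E_L/2048$. Then $a\le d/(512N\epsilon^2)$ in both cases, using $d\ge C_0$ in the second. Lemma 3(c) gives
$$\lambda\ge\frac{d^2}{128\cdot16\epsilon^2\cdot4V}=\frac{d\,\mathcal E_C}{8192\,\alpha}.$$
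Together with (9), this proves the theorem. ∎

## Appendix C: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $\sigma^2\lesssim\Lambda/\epsilon^2$ be a variance for which the Gaussian mechanism with sensitivity 2 is $(\epsilon,\delta)$-DP [26]. Put $\gamma=\min\{n,1+2n\beta/d\}$. Independently in each coordinate, give the users centered Gaussian noise with covariance
$$\Sigma=2\sigma^2\Big(\mathsf I-\frac{1-1/\gamma}n\mathbf 1\mathbf 1^\top\Big),\qquad\text{so that}\qquad \Sigma^{-1}=\frac1{2\sigma^2}\Big(\mathsf I+\frac{\gamma-1}n\mathbf 1\mathbf 1^\top\Big).$$

Given all other keys, $\mathbf Z_j$ is Gaussian with variance $1/(\Sigma^{-1})_{jj}\ge\sigma^2$ per coordinate. This proves privacy against any coalition. The correlation is
$$\beta_j=\frac d2\ln\big(\Sigma_{jj}(\Sigma^{-1})_{jj}\big)\le\frac{d(\gamma-1)}{2n}\le\beta .$$

The average of the messages has error $2d\sigma^2/(\gamma n)\lesssim\Lambda\mathcal E_L/\gamma$. Moreover $\mathcal E_L/\gamma\le\min\{\mathcal E_L,\mathcal E_C(1+d/\beta)\}$. Projecting onto $\mathbb B^d$ does not increase the error, and caps it at 4. ∎

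Under $\epsilon^2$-zero-concentrated DP, one can take $\sigma^2=2/\epsilon^2$ [24]. That notion also bounds the relative entropy between neighboring output laws by $\epsilon^2$, so $I(X;T)\le\epsilon^2$ by convexity. The proof of Theorem 1 uses privacy only through this information bound. This justifies the remark after Proposition 1.

**Proof of Proposition 2.** Let $\alpha$ be the MSE. The argument for (9) gives $\alpha\gtrsim\min\{1,\mathcal E_C\}$.

For the other term, make all users active with the cube family, and let $K$ collect the keys. Fix $\theta$. If the messages are short, then $I(X;T,K)\le n\ell$, because $(R,K)$ is independent of $X$. If the keys are short, the chain rule and Lemma 2 give
$$I(X;T,K)\le\sum_jI(X_j;T\mid X_1,\dots,X_{j-1})+n\ell\le4n\epsilon^2+n\ell .$$
In either case, independence of the inputs gives $\sum_jI(X_j;T,K)\le5n\ell$.

Given $(\theta,R,K)$, the users' inputs and coins are independent across users. Each message depends only on the past, the keys, and one user's input and coins. Conditioning on it therefore preserves this independence. So the $X_j$ are independent given $(\theta,T,K)$.

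It follows that the vectors $v_j=\mathbb E[s_j\mid\theta,T,K]$ satisfy $\mathbb E\langle v_i,v_j\rangle=\mathbb E\langle s_i,s_j\rangle=0$ for $i\ne j$. By Lemma 2, $\mathbb E\|\sum_jv_j\|^2\le20n\ell$.

The estimator $\sqrt d\,\hat{\mathbf S}$ has error at most $da$ with $a=2\alpha+2/n$. If $a\le1/320$, then (6) at $t=0$ gives $d/2\le\sqrt{da\cdot20n\ell}$. Therefore
$$2\alpha+\frac2n\ge\min\Big\{\frac1{320},\frac d{80n\ell}\Big\}.$$
For $n\ge C_0$ and $\ell\le d/C_0$, the term $2/n$ is at most half the right side. ∎

## Appendix D: Proof of Theorem 2

**Lower bound.** Note that $\mathcal E_C=\mathcal E_L/n$. If $\mathcal E_L\le1$, then $\mathcal E_C\le1/n$, and Proposition 2 gives the claim. Otherwise $\mathcal E_C>1/n$, and Theorem 1 with $\lambda\le\ell$ gives it.

The upper bound uses two facts, which also serve in Appendix E.

**Accuracy of the decoder.** The sum $U_l$ has mean $\nu\sum_ja_{jl}$ and variance at most $n\nu$. Also $|U_l|\le n\le Q/4$.

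If $|\xi_l|<Q/4$, then $y_l=U_l+\xi_l$. Otherwise $|y_l-U_l|\le3Q/4\le3|\xi_l|$. So $|y_l-U_l|\le3|\xi_l|$ always. The bound on the norm of $F$ now gives
$$\mathrm{MSE}\lesssim\min\Big\{1,\ \frac1{n\nu}+\frac{\max_l\mathbb E\xi_l^2}{(n\nu)^2}\Big\}. \tag{10}$$

**Noise and composition.** The law $\mathrm{Lap}(\epsilon_0)$ has variance at most $8/\epsilon_0^2$, and adding it to a sign is $(\epsilon_0,0)$-DP.

By advanced composition [26, Theorem 3.20], $h$ independent $(\epsilon_1,0)$-DP mechanisms are jointly $\big(\epsilon_1\sqrt{2h\Lambda}+h\epsilon_1(e^{\epsilon_1}-1),\ \delta/2\big)$-DP. In particular, they are $(\epsilon,\delta/2)$-DP when
$$\epsilon_1\le\frac{\epsilon}{4\sqrt{h\Lambda}}. \tag{11}$$

**Upper bound.** In the single-round protocol, keys and messages have $w\log_2Q\le\ell$ bits. We have $\nu=w/(2d)$, $\mathbb E\xi_l^2\lesssim w\Lambda/\epsilon^2$ and $w\gtrsim\ell/\log n$. Substituting in (10) gives the stated error.

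For the privacy of user $j$, reveal the keys, inputs and coins of everybody else. The part of the view that involves user $j$ consists of the pairs
$$(S_{jl}+Z_{jl},\ Z_{jl}-\xi_l)\bmod Q,\qquad l\in A_j .$$
The first entry is uniform and independent of $(S_{jl},\xi_l)$. The difference of the two entries is $S_{jl}+\xi_l \bmod Q$. So the view is a post-processing of $w$ independent $(\epsilon_0,0)$-DP mechanisms, and (11) holds. ∎

## Appendix E: Proof of Theorem 3

**Costs.** We have $wP\le2\tau\ell$, and $B\le3n$ because $\ell\ge d/n$. So there are at most $nwP/m+B=O(n\tau)$ batches. Each user therefore occupies $O(k\tau)$ seats. The assumption on $n$ ensures $k\le n<Q$.

A user sends $wP(r+1)k$ field elements in round one. For each of its seats, it receives at most $m(r+1)$ elements, holds at most $3k$ masks of $m$ elements, and sends $m$ elements. Its pads, masks and messages thus total $\tilde O(\ell)$ bits.

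**Two unlikely events.** The number of selections by one user in one block is binomial with mean $\ell/w\le P/6$. It exceeds $P$ with probability at most $(e/6)^P\le2^{-\tau}$. By a union bound, some selection is discarded with probability at most $nw2^{-\tau}\le\delta/(16n)$.

Since $r+1\le\log_2(4d)$, a coalition of the allowed size $c$ satisfies $kc/n\le\tau/6$. A given committee contains at least $\tau$ colluders with probability at most
$$\binom k\tau(c/n)^\tau\le(e/6)^\tau\le2^{-\tau}.$$
There are at most $n$ distinct committees. So with probability at least $1-\delta/16$, none contains $\tau$ colluders.

**Accuracy.** Expression (2) has degree at most $r+1$. Evaluating it on shares gives the values of a polynomial of degree at most $(r+1)\tau=k-1$. The value of this polynomial at zero is the sum of the batch's signs with index $u$.

After weighting by the Lagrange coefficients, the seats hold additive shares of that sum. The masks cancel. So if nothing is discarded, the server obtains $U_l+\xi_l \bmod Q$, where $\xi_l$ is a sum of $k$ independent $\mathrm{Lap}(\epsilon_0)$ variables.

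We have $\nu\ge\ell/(4d)$ and $q^2wm=\ell^2/(wm)\le1+\ell^2/d$. Hence
$$\mathbb E\xi_l^2\lesssim\frac{k\Lambda}{\epsilon^2}\Big(1+\frac{\ell^2}d\Big).$$
The output lies in the unit ball, so discarded selections add at most $4\delta/(16n)\le d/(n\ell)$ to the MSE. By (10),
$$\mathrm{MSE}\lesssim\frac d{n\ell}+k\Lambda\,\mathcal E_C\Big(1+\frac d{\ell^2}\Big).$$

**Privacy.** Suppose that no committee contains $\tau$ colluders. Then the shares that the coalition receives from honest users are uniform and independent of the shared values. The ciphertexts between honest users are also uniform.

Every committee has an honest seat, so the honest seats of a block form a connected graph of masks. Their round-two messages are therefore uniform subject to their sum. That sum is determined by the block's noisy total and by values that the coalition already holds. The entire view can thus be simulated from $R$, the coalition's own data and the noisy totals.

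Next ignore discarding, and fix an honest user $j$. Reveal all other users' selections and signs. Also reveal all noise except that of one honest member of each first committee.

Each of the $wm$ coordinates assigned to $j$ then shows $\chi S+\xi$ modulo $Q$. Here $\chi$ is Bernoulli$(q)$, $S$ is a sign, and $\xi\sim\mathrm{Lap}(\epsilon_0)$. The likelihood ratio between any two inputs is at most
$$\frac{1-q+qe^{\epsilon_0/2}}{1-q+qe^{-\epsilon_0/2}}\le1+q(e^{\epsilon_0}-1)\le e^{2q\epsilon_0}.$$
These coordinates are independent given the input, and $\epsilon_1=2q\epsilon_0$ satisfies (11) with $h=wm$. So the idealized view is $(\epsilon,\delta/2)$-DP.

The two unlikely events change its law by at most $\delta/8$ in total variation. Since $\delta/2+(1+e^\epsilon)\delta/8\le\delta$, the actual view is $(\epsilon,\delta)$-DP. ∎

## Appendix F: Proof of Theorem 4

Replace $\Delta$ by $\lceil100\Delta\rceil$, which affects only the constant. Put
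$$p=\min\{\lfloor d/2\rfloor,\ \lfloor n/(100\Delta)\rfloor\}\ge1,\qquad N=\min\{n,\ \Delta^2p\}.$$
Make active the $N$ users with the shortest messages. Give the others a fixed item, and subtract their known contribution from the estimated counts.

Label $2p$ of the items as $(l,\pm)$ for $l=1,\dots,p$. For $\theta\in[-\frac12,\frac12]^p$, let
$$P_\theta(l,\pm)=\frac{1\pm\theta_l}{2p}.$$

Estimate $\theta_l$ by $p/N$ times the difference between the estimated counts of $(l,+)$ and $(l,-)$. Its mean squared error is at most
$$\frac{8\Delta^2p^2}{N^2}+\frac{2p}N\le\frac{10\Delta^2p^2}{N^2}=:a .$$
Since $\Delta p/N=\max\{\Delta p/n,1/\Delta\}\le1/100$, condition (3) holds.

Fix $\theta$ and an active user $j$. In the notation of Lemma 1, coordinate $l$ of $\mathbb E_\theta[s_j\mid T]$ equals
$$\frac{L_{(l,+)}-L_{(l,-)}}{2p}.$$
Apply that lemma with $p_0=1/(4p)$. Since $2p\le d$ and $\delta\le\epsilon^2/d$, it gives $\mathbb E(L_x-1)^2\le3\epsilon^2+8p\delta\le7\epsilon^2$. Hence (4) holds with $J=7\epsilon^2/p$.

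Lemma 3(b) and the choice of active users now give
$$\frac1n\sum_{j=1}^nb_j\ge\frac{p^2}{64N^2Ja}=\frac p{4480\,\epsilon^2\Delta^2}\gtrsim\frac{\min\{d,n/\Delta\}}{\epsilon^2\Delta^2}. \qquad ∎$$
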